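# Optimal Admission Control with Delay and Convex Holding Costs Can Require Linearly Many Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider admission control of Bernoulli arrivals to an infinite buffer with a geometric server and convex nondecreasing holding costs, when the controller learns the queue length $d$ periods late. For $d=1$, one threshold per previous action is optimal, and the index algorithm of Jacko and Niño-Mora (2008) rests on this fact. We show that the threshold structure does not extend to all delays, and we determine the order of its failure. For every $d\ge62$ we construct a discounted instance in which, for one fixed sequence of past actions, every optimal stationary policy changes its action at least $2\lfloor(d+2)/64\rfloor$ times as the observed queue length grows. Conversely, $7d+1$ changes suffice in every discounted instance with polynomially bounded costs. For every $d\ge100$ we also give an instance with a two-slope holding cost in which all threshold policies are strictly suboptimal under the time-average criterion. The examples have small arrival probabilities and steep costs; linear holding costs are not covered.

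**Key words:** admission control, delayed information, threshold policy, counterexample, marginal productivity index

## 1 Introduction

This paper asks how many thresholds are needed to describe an optimal admission rule for a queue that is observed with delay. The question matters for the design of index policies. The usual derivation of a marginal productivity index (MPI) starts from a family of simple policies that is known to contain an optimal one (Niño-Mora, 2002), and in admission control that family consists of threshold policies.

### 1.1 Model Description

The model is the single-queue, infinite-buffer model of Jacko and Niño-Mora (2008), with an arbitrary delay $d\ge1$. At each epoch $t$ a gatekeeper opens the gate ($u(t)=1$) or shuts it ($u(t)=0$). The queue length evolves as
$$X(t+1)=\big(X(t)+u(t)\xi(t)-\sigma(t)\big)^+ .$$
The arrival indicators $\xi(t)$ and service indicators $\sigma(t)$ are independent Bernoulli variables with means $0<\lambda\le1$ and $0<\mu<1$. We write $q:=1-\mu$.

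At epoch $t$ the gatekeeper knows all past actions and the queue lengths up to epoch $t-d$. Following Brooks and Leondes (1972), we obtain a Markov decision process (MDP) with *augmented state*
$$(i,w):=\big(X(t-d),\;u(t-d)\cdots u(t-1)\big).$$
We call $i$ the *level* and the binary word $w=w_1\cdots w_d$ the *history*. The number of ones in a word $w$ is $m(w)$, and $\mathbf 0$ is the all-zero history. Action $u$ turns $w$ into $w\circ u:=w_2\cdots w_du$.

### 1.2 Performance Objectives

Holding $x$ jobs costs $c(x)$ per period, where $c$ is convex, nondecreasing and polynomially bounded. Each rejected job costs $\nu>0$. We consider two problems:

(i) for a discount factor $0<\beta<1$, minimize
$$\mathbb E\sum_{t\ge0}\beta^t\big[c(X(t))+\nu\lambda(1-u(t))\big];\tag{1}$$

(ii) minimize
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big[c(X(t))+\nu\lambda(1-u(t))\big].\tag{2}$$

Stationary policies are taken to be deterministic, and an optimal policy is one that is optimal from every initial state.

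### 1.3 Threshold Policies

A *threshold policy* has a threshold $K_w\in\{0,1,\dots,\infty\}$ for each of the $2^d$ histories, and opens in state $(i,w)$ if and only if $i<K_w$. More generally, a stationary policy has a *switch* at $(i,w)$ if its actions at $(i,w)$ and $(i+1,w)$ differ. Let $N(d)$ be the least number such that every instance of (1) with delay $d$ has an optimal stationary policy with at most $N(d)$ switches per history.

Without delay, optimality of a threshold is classical (Stidham, 1985). For $d=1$ it is due to Altman and Nain (1992) and Kuri and Kumar (1995). Jacko and Niño-Mora (2008) built on these results to compute the MPI in linear time under convex holding costs, and suggested that their approach could handle larger delays.

For larger delays the closest work is Altman and Stidham (1995). They give sufficient conditions for monotone optimal policies, and state that monotonicity carries over from a problem without delay to the same problem with a delay of several periods. Kuri and Kumar (1997) cite this as showing that threshold policies are optimal for admission control with arbitrary delay, and recover it in part under conditions on the parameters. These results suggest that $N(d)=1$ for all $d$.

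We show that this is false for general convex costs. We have not examined the full argument of Altman and Stidham, so we do not identify the hypothesis or step that separates it from our examples. Our proofs do not depend on it.

### 1.4 Contributions

The main result is that $N(d)$ grows linearly:
$$2\left\lfloor\frac{d+2}{64}\right\rfloor\;\le\;N(d)\;\le\;7d+1 .$$
In more detail, the contributions are the following.

(i) For $d\ge62$ we construct a single discounted instance, together with $\lfloor(d+2)/64\rfloor$ levels, such that *every* pattern of opening and shutting on those levels is uniquely optimal for some history (Theorem 1).

(ii) For $d\ge100$ we show that a holding cost with two slopes can make all threshold policies strictly suboptimal for (2). The failure occurs at the history $\mathbf 0$, in states that keep being visited (Theorem 2).

(iii) For every discounted instance we show that the optimal no-delay action remains optimal outside a band of $7d$ levels, whatever the history (Theorem 3).

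The idea behind (i) is as follows. With rare arrivals and steep costs, each level acts as a budget on the number of openings whose outcome is still unknown. The best use of the budget is to open in batches. If the current batch is about to end just before an old opening leaves the history, it pays to pause and regain that unit of budget. At a higher level the batch is shorter, so the pause would be too long, and the gatekeeper opens at once. Each old opening can produce one such reversal.

## 2 MDP Formulations

### 2.1 Admission Control Problem

For a function $\varphi$ on the nonnegative integers, define
$$\Delta\varphi(x):=\varphi(x+1)-\varphi(x),\qquad M\varphi(x):=q\varphi(x)+\mu\varphi((x-1)^+).$$
Let $\widetilde M\varphi(x):=q\varphi(x)+\mu\varphi(x-1)$, with $\varphi(-1):=0$. Then $\Delta M=\widetilde M\Delta$, and the transition operator under action $u$ is $P_u=M+u\lambda\widetilde M\Delta$.

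We first charge holding costs at the moment of admission. Put
$$H:=\sum_{t\ge0}\beta^tM^tc,\qquad C:=\sum_{t\ge1}\beta^t\widetilde M^t\Delta c,\qquad R:=\nu-C .$$
Since $\beta P_uH=H-c+u\lambda C$, telescoping shows that under any policy (1) equals
$$\mathbb EH(X(0))+\frac{\nu\lambda}{1-\beta}-\lambda\,\mathbb E\sum_{t\ge0}\beta^tu(t)R(X(t)).\tag{3}$$
Thus each opening earns a *reward* $R(X(t))$, and the total discounted reward is to be maximized. The operator $\widetilde M$ preserves nonnegative nondecreasing functions, so $R$ is nonincreasing and $R\le\nu$.

The function $C$ is linear in $\Delta c$. A term $\mathbf 1\{x\ge K\}$ in $\Delta c(x)$ contributes $C^\circ(x-K)$ to $C(x)$, where
$$C^\circ(x):=\sum_{t\ge1}\beta^t\,\mathbb P[\mathrm{Bin}(t,\mu)\le x].\tag{4}$$
This vanishes for $x<0$. For $x\ge0$ it equals $(x+1)/\mu-1$ when $\beta=1$. The waiting time for $x+1$ services has second moment $O(\mu^{-2})$, so for fixed $x\ge0$ we have $\mu C^\circ(x)\to x+1$ as $\mu\to0$ with $\beta\ge1-\mu^2$.

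Let $J$ be the maximum of $\lambda\mathbb E\sum\beta^tu(t)R(X(t))$ in the problem *without* delay. Its Bellman equation is
$$J=\beta MJ+\lambda A^+,\qquad\text{where } A:=R+\beta\widetilde M\Delta J .\tag{5}$$
The next lemma is the classical threshold property in the form that we need.

**Lemma 1.** *The function $A$ is nonincreasing.*

*Proof.* Value iteration from $J=0$ produces $A_0=R$ and
$$\nu-A_{n+1}=\beta\widetilde M(\Delta c+\nu-\widehat A_n),\qquad \widehat A_n(x):=A_n(x)-\lambda A_n(x)^++\lambda A_n(x+1)^+ .$$
If $A_n$ is nonincreasing and at most $\nu$, then so is $\widehat A_n$, and hence so is $A_{n+1}$. Let $n\to\infty$. □

The *no-delay threshold* is $K^*:=\min\{x:A(x)\le0\}$, possibly infinite.

### 2.2 Admission Control Problem with Delay

The expected reward for opening in state $(i,w)$ is $\rho(i,w):=P_{w_1}\cdots P_{w_d}R(i)$. The maximal discounted reward $V$ satisfies $0\le V\le\nu/(1-\beta)$ and
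$$V(i,w)=\max_{u}\big\{u\rho(i,w)+\beta P_{w_1}V(\cdot,w\circ u)(i)\big\}.\tag{6}$$
The *loss* $L(i,w,u)\ge0$ is $V(i,w)$ minus the term in braces. An action is optimal exactly when its loss is zero.

Equation (6) remains valid if the gatekeeper at epoch $t$ also sees $\xi(s)$ and $\sigma(s)$ for $s<t-d$. Allowing this extra information therefore changes neither the optimal values nor the optimal actions.

**Lemma 2.**

*(i) $V(i,w)$ is nonincreasing in $i$ and in each letter of $w$.*

*(ii) $0\le V(0,\mathbf 0)-V(i,w)\le\nu\,[\,d+(i+d)/\mu\,]$.*

*(iii) $0\le V(i,\mathbf 0)-V(i,w)\le d\nu+d\lambda\nu\,[\,d+(i+2d)/\mu\,]$.*

*Proof.* (i) Both $P_0$ and $P_1$ preserve nonincreasing functions, and $P_1\varphi\le P_0\varphi$ for such functions. Apply value iteration. This also gives the lower bounds in (ii) and (iii).

(ii) Keeping the gate shut leads to $(0,\mathbf 0)$ after a time $\tau$ with $\mathbb E\tau\le d+(i+d)/\mu$. Hence $V(i,w)\ge\mathbb E\beta^\tau V(0,\mathbf 0)\ge V(0,\mathbf 0)-\nu\mathbb E\tau$.

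(iii) Shutting for $d$ periods leads to a state $(i',\mathbf 0)$ with $i'\le i+d$ and $\mathbb P[i'>i]\le d\lambda$. Thus $V(i,w)\ge\mathbb EV(i',\mathbf 0)-d\nu$, and (i) and (ii) apply. □

## 3 A Gate-Scheduling Problem

In our main example each level behaves like the following deterministic problem. Let $d\ge62$ and $D:=d+2$. Fix an integer *budget* $B$ such that
$$\frac18<g:=\frac{B+1/4}{D}<\frac14,\tag{7}$$
and put $h:=D-B-1$.

The state space is $\mathcal W_B:=\{w\in\{0,1\}^d:m(w)\le B+1\}$. Shutting earns nothing. An opening is

- *full*, and earns $1$, if $m(w)<B$;
- *reduced*, and earns $1/4$, if $m(w)=B$;
- forbidden if $m(w)>B$.

Writing $r(w,u)$ for these earnings, the time-average optimality equation is
$$\varphi(w)+\gamma=\max_{u\text{ permitted}}\{r(w,u)+\varphi(w\circ u)\},\qquad w\in\mathcal W_B.\tag{8}$$

It has an explicit solution. The *score* of a word $v$ of length $|v|$ is
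$$\operatorname{sc}(v):=g|v|-m(v),$$
so a zero scores $g$ and a one scores $-(1-g)$. Consider the word $0w$, of length $d+1$. A suffix of it, possibly empty, is *eligible* if it contains at most $h$ zeros. Let $\Phi_B(w)$ be the largest score of an eligible suffix. A suffix attaining this score is called *best* for $w$.

A permitted action is *tight* if $r(w,u)+\Phi_B(w\circ u)=\Phi_B(w)+g$. A sequence of actions $u_0u_1\cdots$ from $w$ generates histories $w^0=w$ and $w^{t+1}=w^t\circ u_t$. It is tight if all its steps are.

The following results are proved in the appendix (section A).

**Proposition 1.**

*(i) The solutions of (8) are exactly $\gamma=g$, $\varphi=\Phi_B+\text{constant}$.*

*(ii) If every best suffix for $w$ has exactly $h$ zeros, then shutting is not tight at $w$.*

**Proposition 2.** *Suppose that both $B$ and $B+2$ satisfy (7). Let $w\in\mathcal W_B$ end in $0$ and have a unique best suffix $v$ for budget $B$. Suppose that $v$ has $h-3$ zeros and that $1v$ is a suffix of $w$.*

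*Let $(u_t)$ be an infinite tight sequence from $w$ with $u_0=1$. Then there is a tight sequence $(\tilde u_t)$ from $w$ with $\tilde u_0=0$, obtained by postponing finitely many full openings, in which each opening keeps its type. With $\delta_t:=\sum_{s<t}(u_s-\tilde u_s)\in\{0,1\}$, its histories satisfy*
$$\Phi_B(\tilde w^t)-\Phi_B(w^t)=\delta_t,\qquad \Phi_{B+2}(\tilde w^t)-\Phi_{B+2}(w^t)\ge\delta_t\qquad(t\ge0).\tag{9}$$

The inequality in (9) says that the postponement does no harm even if the budget rises by two at an arbitrary moment. In the queue, this is what happens when a service is observed.

## 4 Results

### 4.1 Linearly Many Switches

**Theorem 1.** *Let $d\ge62$ and $k:=\lfloor(d+2)/64\rfloor$. There exist $\lambda,\mu,\nu$, a piecewise linear convex increasing $c$, a number $\beta_0<1$, and histories $w_S$ indexed by the subsets $S\subseteq\{1,\dots,k\}$, such that for all $\beta\in[\beta_0,1)$, all $S$ and all $1\le j\le k$:*

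*(i) opening is the only optimal action at $(4j,w_S)$, and also at $(4j-2,w_S)$ if $j\notin S$;*

*(ii) shutting is the only optimal action at $(4j-2,w_S)$ if $j\in S$.*

*For $S=\{1,\dots,k\}$, every optimal stationary policy has at least $2k$ switches at history $w_S$.*

*Proof.* We divide the proof into five steps.

**Step 1: the instance.** Put $n:=4k$ and, for $0\le j\le n$,
$$B_j:=\lceil D/8\rceil+2(n-j),\qquad K_j:=j+B_j,\qquad\theta_j:=n+1-j .$$
Since $2n\le D/8$, the budgets $B_1,\dots,B_n$ satisfy (7). Write $g_j,h_j$ for the corresponding values of $g,h$. Let $\nu:=n+2$, $\lambda:=\mu^3$, $\beta_0:=1-\mu^2$, $c(0):=0$ and
$$\Delta c(x):=\mu\Big[1+\frac34\sum_{j=0}^n\theta_j\lambda^{-B_j}\mathbf 1\{x\ge K_j\}\Big].$$
We show that every sufficiently small $\mu$ works. All limits and error terms below refer to $\mu\to0$ with $d$ fixed, uniformly in $\beta\in[\beta_0,1)$.

We claim that, for $1\le i\le n$,
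$$\rho(i,w)=\begin{cases}\rho_i+O(\lambda)&\text{if }m(w)<B_i,\\ \rho_i'+O(\lambda)&\text{if }m(w)=B_i,\end{cases}\qquad \rho(i,w)\to-\infty\quad\text{if }m(w)>B_i,\tag{10}$$
where $\rho_i\to\theta_i$ and $\rho'_i\to\theta_i/4$ do not depend on $w$. By (4),
$$R(x)=\nu-\mu C^\circ(x)-\frac34\sum_{j=0}^n\theta_j\lambda^{-B_j}\mu C^\circ(x-K_j).$$
We take the expectation of each term given $(i,w)$.

- The first two terms give $\rho_i+O(\lambda)$, where $\rho_i:=\nu-\mu M^dC^\circ(i)\to\theta_i$.
- A term with $j>i$ is nonzero only after at least $K_j-i\ge B_j+1$ admissions. It contributes $O(\lambda)$.
- A term with $j\le i$ needs $K_j-i=B_i+(i-j)$ admissions. If $m(w)<B_i$, all these terms vanish.
- If $m(w)=B_i$, only $j=i$ remains among them. The queue reaches $K_i$ with probability $\lambda^{B_i}q^d$, so this term contributes $-\frac34\theta_iq^d\mu C^\circ(0)\to-\frac34\theta_i$.
- If $m(w)>B_i$, the queue is at least $K_{i-1}$ with probability at least $\lambda^{B_i+1}q^d$. Since $B_{i-1}=B_i+2$, the term $j=i-1$ tends to $-\infty$.

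This proves (10).

**Step 2: the limit at each level.** Let $U_i(w):=V(i,w)-V(i,\mathbf 0)$. By Lemma 2(iii), $U_i=O(1)$ for $0\le i\le n$. By Lemma 2(ii), replacing $P_{w_1}$ with $M$ in (6) causes an error $O(\lambda/\mu)=O(\mu^2)$. Also $1-\beta\le\mu^2$. Hence, for $1\le i\le n$ and $w'=w\circ u$,
$$L(i,w,u)=U_i(w)-U_i(w')+G_i-u\rho(i,w)-\mu\big[U_{i-1}(w')-U_i(w')\big]+O(\mu^2),\tag{11}$$
where $G_i:=V(i,\mathbf 0)-\beta MV(\cdot,\mathbf 0)(i)$.

We have $\min_uL(i,w,u)=0$. So $G_i$ is bounded, and by (10) every limit point of $(U_i/\theta_i,\,G_i/\theta_i)$ solves (8) with budget $B_i$. Proposition 1(i) gives
$$G_i\to\theta_ig_i,\qquad U_i(w)\to\theta_i\big[\Phi_{B_i}(w)-\Phi_{B_i}(\mathbf 0)\big]\quad(w\in\mathcal W_{B_i}).\tag{12}$$
Consequently, for small $\mu$, every optimal action at a state $(i,w)$ with $w\in\mathcal W_{B_i}$ is permitted and tight for budget $B_i$.

**Step 3: the histories, and part (i).** Let $n_j:=h_{4j-2}-3$ for $1\le j\le k$. Consecutive $n_j$ differ by $8$, and $h_{4j}=n_j+7$. Build $w_S$ from right to left by writing zeros and inserting a one just after the $n_j$-th zero for each $j\in S$, until there are $d$ letters. Since $|S|<B_n$, the word has at least $h_n$ zeros, so all the insertions fit. It ends in $0$.

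Fix an even level $2\le i\le n$. A best suffix for $w_S$ begins with $0$, and it cannot be extended by another $0$ while remaining eligible. So it has either $h_i$ zeros, or $n_j<h_i$ zeros for some $j\in S$.

Order these candidates by length. Passing from one to the next adds a single one and some number $z$ of zeros, which changes the score by $(z+1)g_i-1$. By (7), the change is positive if $z\ge7$ and negative if $z=3$. We always have $z\ge7$, with one exception: if $i=4j-2$ and $j\in S$, the last passage has $z=3$.

In the states of part (i), the unique best suffix therefore has $h_i$ zeros. Proposition 1(ii) and Step 2 prove (i). In the states of part (ii), it has $h_i-3$ zeros and is preceded by a one. There Proposition 2 applies with $B=B_i$ and $B+2=B_{i-1}$.

**Step 4: part (ii).** Let $i=4j-2$ with $j\in S$. Suppose that opening is optimal at $(i,w_S)$ along a sequence of parameters with $\mu\to0$. For each of them, choose an optimal stationary policy that opens there. On a subsequence these policies coincide at level $i$.

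Holding the level at $i$, they generate one sequence $(u_t)$ from $w_S$. All its losses are zero, so it is tight by Step 2. Take $(\tilde u_t)$ from Proposition 2, and fix $T$ so large that the actions and histories of the two sequences agree from $T$ on.

Sum (11) over $t<T$ along $(\tilde u_t)$ and subtract the sum along $(u_t)$. The terms $U_i(w)-U_i(w')+G_i$ cancel by telescoping. The two sequences have equally many openings of each type, so by (10) their rewards differ by $O(\lambda)$. Therefore
$$0\le\sum_{t<T}L(i,\tilde w^t,\tilde u_t)=-\mu\sum_{t=1}^T\Big\{\big[U_{i-1}(\tilde w^t)-U_{i-1}(w^t)\big]-\big[U_i(\tilde w^t)-U_i(w^t)\big]\Big\}+O(\mu^2).$$
Divide by $\mu$ and pass to the limit, using (12) at levels $i$ and $i-1\ge1$. By (9) and $\delta_1=1$,
$$0\le-(\theta_{i-1}-\theta_i)\sum_{t=1}^T\delta_t\le-1 .$$
This contradiction proves (ii). There are finitely many pairs $(S,j)$, so one small $\mu$ serves for all.

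**Step 5: counting switches.** At level $K_n+d$ we have $\rho\to-\infty$ for every history. By Lemma 2(i), shutting is then the only optimal action there. For $S=\{1,\dots,k\}$, the optimal actions at the levels $2,4,\dots,4k,K_n+d$ thus alternate, which forces $2k$ switches. □

### 4.2 Admission Control Problem with Delay under the Time-Average Criterion

The histories in Theorem 1 were chosen freely, and an optimal policy might never generate them. The next example shows that the failure can also affect the long-run cost.

**Theorem 2.** *For every $d\ge100$ there exist $\lambda<\mu$, $\nu$, a convex increasing piecewise linear $c$ with two slopes, and $\epsilon>0$, such that from every initial state the time-average cost of every threshold policy exceeds the optimum by at least $\epsilon$.*

*Proof.* **Step 1: the instance.** Let $\mu:=3/(d-1)$, let $Q\sim\mathrm{Bin}(d-1,\mu)$, and put $p_l:=\mathbb P[Q=l]$. We choose an arithmetic progression $a_1>a_2>a_3>0$ with
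$$a_1=1-q^{d+1},\qquad a_2<q^2\,\mathbb P[Q\ge2],\qquad a_3>q^2\,\mathbb P[Q\ge3].\tag{13}$$
Taking $a_3$ just above its bound achieves this, provided that $a_1+q^2\mathbb P[Q\ge3]<2q^2\mathbb P[Q\ge2]$. That inequality is equivalent to $q^2(p_2-p_1)>1-q^2$, and indeed
$$q^2(p_2-p_1)=q^{d-1}\Big(\frac32+\frac{9}{2(d-1)}\Big)>\frac32\Big(\frac{32}{33}\Big)^{99}>0.07>\frac6{d-1}>1-q^2 .$$

Put $K:=d+4$, $\kappa:=\mu(a_1-a_2)$, $c(0):=0$ and
$$\Delta c(x):=\kappa+\lambda^{-7/2}\,\mathbf 1\{x\ge K\}.$$
Let $\bar R(x):=\nu-\kappa[(x+1)/\mu-1]$, with $\nu>0$ chosen so that $M^d\bar R(d+1)=a_1$. Then $M^d\bar R(d+j)=a_j$ for $j=1,2,3$, and $M^d\bar R(i)>0$ for $i\le d$. We will take $\lambda<\mu$ small.

**Step 2: the optimality equation.** Fix $\lambda$. By Lemma 2(ii), along some sequence $\beta\to1$ we have $V-V(0,\mathbf 0)\to F$ pointwise and $(1-\beta)V(0,\mathbf 0)\to\Gamma\in[0,\nu]$. With $\rho$ evaluated at $\beta=1$,
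$$F(i,w)+\Gamma=\max_u\big\{u\rho(i,w)+P_{w_1}F(\cdot,w\circ u)(i)\big\},\qquad|F(i,w)|\le\nu\Big[d+\frac{i+d}\mu\Big].\tag{14}$$
In this proof, losses refer to (14).

Under any policy the queue is dominated by the always-open queue, whose second moments are bounded because $\lambda<\mu$. At $\beta=1$ the function $H$ is finite and grows quadratically. Telescoping $H$ and $F$ shows that the expected cost of the first $T$ periods is
$$T\lambda(\nu-\Gamma)+\lambda\,\mathbb E[\text{sum of the losses in these periods}]+O(1).\tag{15}$$
The optimal time-average cost is thus $\lambda(\nu-\Gamma)$, attained by always taking an action with zero loss.

**Step 3: actions with positive loss.** We claim that for small $\lambda$ each of the following finitely many actions has positive loss:

(a) shutting at a level $i\le d$;

(b) opening at $(i,w)$ with $d<i\le2d+1$ and $i+m(w)\ge K$;

(c) opening at $(d+2,w)$ with $m(w)\le1$;

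(d) shutting at $(d+3,\mathbf 0)$.

The bound in (14) is uniform in $\lambda$, so it suffices to check this in every subsequential limit of (14) as $\lambda\to0$. In such a limit the level moves according to $M$. From a level $i\le d$ it takes at least four admissions to reach $K$, while from a level $i>d$ three suffice. Hence $\rho(i,w)\to-\infty$ if $i>d$ and $i+m(w)\ge K$, and $\rho(i,w)\to M^d\bar R(i)$ otherwise. This gives (b).

At levels $i\le d$ the limiting rewards do not depend on the history. Iterating the equation $d$ times shows that $F$ does not depend on it there either. This gives (a).

It also follows that $F(d+j,w)$ equals $F_j(w)$ up to a constant depending only on $j$, where $F_j(w)$ is the maximal expected reward collected before the level reaches $d$. At level $d+j$, for $j=1,2,3$, an opening earns $a_j$ and is allowed when $m(w)\le3-j$.

Consider level $d+1$, which is still occupied after $t$ periods with probability $q^t$. Let $w$ have at most two ones, of ages $l_1\le l_2$. Here the last letter has age $1$, and a missing one is given age $d+1$. The earliest possible times for the next three openings are
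$$0,\qquad t_2=\max(1,\,d+1-l_2),\qquad t_3=\max(2,\,d+1-l_1),$$
and the earliest later times repeat these with period $d+1$. By the choice of $a_1$, we get $F_1(w)=1+q^{t_2}+q^{t_3}$. Setting $f(l):=(q^2-q^{d+1-l})^+$, we obtain
$$F_1(w)\le F_1(\mathbf 0)-f(l_1)-f(l_2),\quad\text{with equality if }m(w)\le1.\tag{16}$$

Let $T_l$ be a sum of $l$ independent geometric variables with mean $1/\mu$. An opening made at level $d+1+l$ has age distributed as $T_l$ when level $d+1$ is reached. Moreover,
$$\mathbb Ef(T_l)=q^2\,\mathbb P[T_{l+1}\le d-1]=q^2\,\mathbb P[Q\ge l+1].$$

Start at $(d+2,w)$ with $m(w)\le1$. The history has at most two ones throughout the stay at this level. By (16), the value of any policy is at most that of never opening at level $d+2$, plus $a_2-\mathbb Ef(T_1)$ times the expected number of openings there. This coefficient is negative by (13). We obtain (c), and also $F_2(\mathbf 0)=F_1(\mathbf 0)$.

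If shutting were optimal at $(d+3,\mathbf 0)$, then $F_3(\mathbf 0)=qF_3(\mathbf 0)+\mu F_2(\mathbf 0)$, so $F_3(\mathbf 0)=F_1(\mathbf 0)$. But opening once and then waiting for level $d+1$ yields $F_1(\mathbf 0)+a_3-\mathbb Ef(T_2)$, which is larger by (13). This gives (d).

**Step 4: threshold policies keep incurring losses.** Fix a small $\lambda$, start from any state at level $0$, and suppose that a policy avoids (a)–(d). The following scenario has bounded duration, and its probability is bounded away from zero.

1. The level stays at $0$ for $d$ periods. By (a), the history becomes all ones.
2. For $2d+1$ periods no service is observed, and each opening turns out to have admitted a job. By (a) and (b), the state becomes $(2d+1,\mathbf 0)$.
3. Services are observed until the state is $(d+3,\mathbf 0)$. By (d), the policy opens there.
4. One more service is observed, and then the level stays fixed for $d$ periods. By (c), the state becomes $(d+2,\mathbf 0)$ and the policy shuts there.

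No threshold policy opens at $(d+3,\mathbf 0)$ and shuts at $(d+2,\mathbf 0)$. So, from every state at level $0$, every threshold policy incurs an expected loss bounded away from zero within a bounded time. By comparison with the always-open queue, the probability of being at level $0$ is bounded away from zero at all large epochs. These bounds do not depend on the policy, and (15) completes the proof. □

### 4.3 A Matching Upper Bound

The first part of the next proof is an interchange argument. The second reveals arrivals to the gatekeeper early, in the spirit of information relaxation (Brown et al., 2010).

**Theorem 3.** *Consider any instance of (1), with no-delay threshold $K^*$, and any history $w$.*

*(i) Opening is optimal at $(i,w)$ if $i<K^*-3d$.*

*(ii) Shutting is optimal at $(i,w)$ if $i\ge K^*+4d$.*

*Consequently, $N(d)\le7d+1$.*

*Proof.* Telescoping $J$ and using (5) gives, for any policy,
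$$\lambda\,\mathbb E\sum_t\beta^tu(t)R(X(t))=\mathbb EJ(X(0))-\lambda\,\mathbb E\sum_t\beta^t\big[A(X(t))^+-u(t)A(X(t))\big].$$
So the gatekeeper minimizes a discounted *regret*, equal to $A(X(t))^+$ when shutting and $(-A(X(t)))^+$ when opening. If $K^*=\infty$, always opening has zero regret. Assume $K^*<\infty$, and allow the extra information described in subsection 2.2.

(i) Let $\pi$ shut at epoch $0$ and follow an optimal stationary policy afterwards. Let $\tau\ge1$ be the first epoch at which it opens at a level of at least $K^*-d-1$. Call period $s$ *wasted* if $X(s)+u(s)\xi(s)=0$ and $\sigma(s)=1$. Let $E$ be the event that $\tau<\infty$ and no period in $[0,\tau)$ is wasted. Since $X(\tau-d)\ge d$, none of the last $d$ periods before $\tau$ is wasted. Hence the gatekeeper knows at epoch $\tau$ whether $E$ holds.

Construct a second queue $X'$ with the same indicators, except that $\xi(0)$ and $\xi(\tau)$ are interchanged on $E$. The event $E\cap\{\tau=t\}$ depends on neither $\xi(0)$ nor $\xi(t)$, so the joint law of the indicators is preserved.

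In the second queue, let $\pi'$ open at epoch $0$, shut at $\tau$ on $E$, and copy $\pi$ otherwise. This is an admissible policy, because it learns each indicator that $\pi$ uses no later than $\pi$ does.

Up to $\tau$ we have $X\le X'\le X+1$. After a wasted period in $[0,\tau)$ the two queues coincide forever. On $E$ we have $X'(t)=X(t)+\xi(\tau)$ for $1\le t\le\tau$, and they coincide after $\tau$. We compare regrets using Lemma 1.

- At epoch $0$, policy $\pi'$ saves $A(X(0))>0$.
- At an epoch $0<t<\tau$ at which both shut, $A(X'(t))^+\le A(X(t))^+$.
- At an epoch $0<t<\tau$ at which both open, $X'(t)\le K^*-1$, so neither has regret.
- At $\tau$ on $E$, the regret of $\pi'$ is at most $A(X(0))$, because $X'(\tau)\ge K^*-2d-1\ge i+d\ge X(0)$.

All other regrets agree. Thus $\pi'$ improves on $\pi$ by at least $(1-\beta)\mathbb EA(X(0))>0$.

(ii) Put $i_0:=K^*+3d$, $\bar A:=-A(K^*+2d)\ge0$ and $b:=\beta\mu/(1-\beta q)$. The number $b<1$ is the expected discount factor over one service time. Let $W$ be the minimal regret from $(i_0,\mathbf 0)$. We first show that
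$$\lambda(1-b)W\le\bar A.\tag{17}$$

From $(i_0,\mathbf 0)$, open exactly when the level is below $K^*+d$. Shutting then has no regret, and each opening has regret at most $\bar A$. Just after an admission the queue holds at most $K^*+2d\le X(0)$ jobs. So the $l$-th admission is preceded by at least $l$ services since epoch $0$. It follows that $\lambda\mathbb E\sum\beta^tu(t)\le\sum_{l\ge1}b^l\le1/(1-b)$, which proves (17).

Now start from $(i,w)$ with $i\ge i_0+d$, under any deterministic policy. Define
$$Y(t):=X(t-d)+\sum_{s=t-d}^{t-1}u(s)\xi(s),\qquad Z(t):=\beta^tWb^{Y(t)-i_0}.$$
Let $\tau$ be the first epoch with $Y(\tau)=i_0$. Let $\mathcal G_t$ be generated by $\xi(s)$ for $s<t$ and $\sigma(s)$ for $s<t-d$.

The process $Y$ decreases by at most one per period. For $t\le\tau$ we therefore have $X(t-d)\ge i_0-d\ge d$, and so
$$X(t)=Y(t)-\sum_{s=t-d}^{t-1}\sigma(s)\ge K^*+2d,\qquad Y(t+1)=Y(t)+u(t)\xi(t)-\sigma(t-d).$$
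In particular, before $\tau$ shutting has no regret and opening has regret at least $\bar A$. Since $\beta(q+\mu/b)=1$, inequality (17) gives, for $t<\tau$,
$$\mathbb E[Z(t+1)\mid\mathcal G_t]=Z(t)\big(1-u(t)\lambda(1-b)\big)\ge Z(t)-\beta^tu(t)\bar A.\tag{18}$$

Given $\mathcal G_\tau$, the indicators $\sigma(s)$ for $s\ge\tau-d$ and $\xi(s)$ for $s\ge\tau$ are fresh. From $\tau$ on they drive the queue exactly as from state $(i_0,\mathbf 0)$, and the policy sees them with delay $d$. The conditional expected discounted regret from $\tau$ on is therefore at least $\beta^\tau W=Z(\tau)$. Together with (18), this shows that every policy has regret at least $\mathbb EZ(0)$.

Finally, keep the gate shut until $\tau$. We have $\tau\ge d$, and for $d\le t\le\tau$ the augmented state is $(Y(t),\mathbf 0)$. So $\tau$ is observable. Equality holds in (18), and continuing optimally from $(i_0,\mathbf 0)$ gives regret exactly $\mathbb EZ(0)$. Hence shutting is optimal.

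Parts (i) and (ii) leave at most $7d$ consecutive levels undetermined, so some optimal stationary policy has at most $7d+1$ switches per history. □

### 4.4 Further Remarks

*Finite buffers.* Fix $\beta$ in Theorem 1. From state $(i,w)$, a queue with buffer size $I$ coincides with the infinite one for the first $I-i-d$ periods, and $c$ grows linearly. The cost of each action followed by optimal play therefore converges as $I\to\infty$. The theorem involves finitely many strict inequalities, so its conclusions hold for all sufficiently large finite buffers.

*Index policies.* Suppose that an index describes optimal actions in the instance of Theorem 1, with shutting optimal when the index is at least $\nu$ and opening optimal when it is at most $\nu$. Along one history, this index must cross $\nu$ at least $2k$ times. It cannot be monotone in the queue length, as the one-period MPI is. Moreover, no family of threshold policies contains an optimal policy for that instance, even if the thresholds depend on the whole history.

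## 5 Conclusions

Under discounting and convex, polynomially bounded holding costs, the worst-case number of switches per history is $\Theta(d)$. The derivation of the MPI from a family of threshold policies therefore cannot be extended to all delays at the generality in which it is stated for one period. The part of the threshold structure that survives is that the delay matters only within $O(d)$ levels of the no-delay threshold.

Our examples use rare arrivals and steep costs, and we do not claim that the gap in Theorem 2 is large. They do not decide whether threshold policies are optimal for linear holding costs, or for delays $2\le d\le61$.

## References

Altman, E. and Nain, P. (1992). Closed-loop control with delayed information. *Performance Evaluation Review*, 20(1):193–204.

Altman, E. and Stidham, S., Jr. (1995). Optimality of monotonic policies for two-action Markovian decision processes, with applications to control of queues with delayed information. *Queueing Systems*, 21:267–291.

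Brooks, D. M. and Leondes, C. T. (1972). Markov decision processes with state-information lag. *Operations Research*, 20(4):904–907.

Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801.

Jacko, P. and Niño-Mora, J. (2008). Marginal productivity index policies for problems of admission control and routing to parallel queues with delay. Working Paper 08-72, Universidad Carlos III de Madrid.

Kuri, J. and Kumar, A. (1995). Optimal control of arrivals to queues with delayed queue length information. *IEEE Transactions on Automatic Control*, 40(8):1444–1450.

Kuri, J. and Kumar, A. (1997). On the optimal control of arrivals to a single queue with arbitrary feedback delay. *Queueing Systems*, 27:1–16.

Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. *Mathematical Programming*, 93(3):361–413.

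Prestipino, S., Gazzillo, D., and Tasinato, N. (2015). Probing the existence of phase transitions in one-dimensional fluids of penetrable particles. *Physical Review E*, 92:022138.

Stidham, S., Jr. (1985). Optimal control of admission to a queueing system. *IEEE Transactions on Automatic Control*, 30(8):705–713.

## A Gate-Scheduling Problem: Analysis of Tight Sequences

In this section we prove Propositions 1 and 2. Tight sequences turn out to gather their openings into batches, much as particles with bounded repulsion form clusters (Prestipino et al., 2015). We write $\Phi:=\Phi_B$.

### A.1 Preliminaries

We use three facts about suffixes.

First, a nonempty best suffix begins with $0$, since deleting a leading one raises the score.

Second, the whole word $0w$ is eligible only if $m(w)\ge B$. Its score is $1/4-g$ if $m(w)=B$, and is negative if $m(w)>B$. So it can be best only if $m(w)=B$.

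Third, if $m(w)<B$, then $w$ has a suffix with exactly $h$ zeros and at most $B-1$ ones. Hence
$$\Phi(w)\ge gh-(1-g)(B-1)=\tfrac54-2g\qquad\text{if }m(w)<B.\tag{19}$$

**Lemma A1.** *The pair $(\Phi,g)$ solves (8). Every tight step from $w$ to $w'=w\circ u$ is of one of two kinds:*

*(E) it is not a reduced opening, and every best suffix for $w'$ has the form $vu$ with $v$ best for $w$;*

*(R) it is a reduced opening, $0w$ is best for $w$, and the only best suffix for $w'$ is the empty one.*

*Proof.* Let $u$ be permitted, let $r:=r(w,u)$, and let $v'$ be any best suffix for $w'$. We show that $r+\operatorname{sc}(v')\le\Phi(w)+g$ and record when equality is possible.

*Case 1: $1\le|v'|\le d$.* Then $v'=vu$ with $v$ eligible for $w$, and
$$r+\operatorname{sc}(v')=\operatorname{sc}(v)+g+(r-u)\le\Phi(w)+g.$$
Equality requires that $v$ be best and that the action not be a reduced opening.

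*Case 2: $v'$ is empty.* Then $u=1$, since otherwise the suffix $0$ would score more. If the opening is full, (19) gives $\Phi(w)+g\ge5/4-g>1$. If it is reduced, then $r=\operatorname{sc}(0w)+g\le\Phi(w)+g$, with equality only if $0w$ is best.

*Case 3: $v'=0w'$.* Then $m(w')=B$ and $\operatorname{sc}(v')=1/4-g$.

- If $u=0$, the inequality is strict because $1/4-g<g$.
- If $u=1$ and $w_1=0$, then $v'=w1$, and the calculation of Case 1 applies with $v=w$.
- If $u=1$ and $w_1=1$, the opening is reduced and $r+\operatorname{sc}(v')=1/2-g$. The suffix $w_2\cdots w_d$ is eligible and scores $5/4-3g$, so the inequality is strict.

This proves the inequality and the description of tight steps. It remains to find a tight action at each $w$. Let $v$ be best for $w$.

- If $v=0w$, a reduced opening earns $1/4=\Phi(w)+g$, and is tight because $\Phi\ge0$.
- If $|v|\le d$ and $v$ has fewer than $h$ zeros, then $v0$ is eligible for $w\circ0$, so shutting is tight.
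- If $|v|\le d$ and $v$ has $h$ zeros, then $m(w)\le d-h=B-1$ and $v1$ is eligible for $w\circ1$, so a full opening is tight. □

### A.2 Rounds and Uniqueness

A *round* is a word of length $D$ that begins with $0$, ends with $1$, and has $B+1$ ones. It has $h$ zeros.

In a concatenation of rounds numbered $0,1,\dots$, let $e(a,p)$ be the number of zeros that follow the $p$-th one within round $a$. For $p\le B$, consider the $p$-th one of round $a+1$. Counting backwards from it, the $B$-th preceding one is the $(p+1)$-th one of round $a$, at distance $d+1-e(a+1,p)+e(a,p+1)$. Hence the former is a full opening if and only if
$$e(a+1,p)\le e(a,p+1).\tag{20}$$
The last letter of a round is always a reduced opening, because the $d$ letters before it contain exactly $B$ ones.

**Lemma A2.** *Let $(u_t)$ be an infinite tight sequence from $w$.*

*(i) For some best suffix $v$ for $w$, the word $vu_0u_1\cdots$ is a concatenation of rounds. The reduced openings are exactly the last letters of the rounds.*

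*(ii) At every epoch $t\ge0$, the part of the current round that precedes $u_t$ is best for $w^t$.*

*(iii) Every round numbered $B$ or higher equals $0^h1^{B+1}$.*

*Proof.* (i), (ii) Best suffixes have at most $d+1$ letters, so steps of kind (E) cannot continue forever. Let the first step of kind (R) occur at epoch $t$. Tracing the best suffix $0w^t$ back through the preceding steps gives $0w^t=vu_0\cdots u_{t-1}$, where $v$ and all the intermediate words are best at their epochs. The word $0w^t1$ is a round. After it the only best suffix is empty, and the argument repeats.

(iii) By (i), inequality (20) holds for all $a\ge0$ and $p\le B$. Since $e(a,B+1)=0$, induction gives $e(a,p)=0$ whenever $a+p\ge B+1$. □

*Proof of Proposition 1.* (i) Existence is Lemma A1. Let $(\varphi,\gamma)$ be any solution of (8). Both $\gamma$ and $g$ equal the maximal long-run average earnings, so $\gamma=g$. Put
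$$\psi:=\varphi-\Phi,\qquad \ell(w,u):=\Phi(w)+g-r(w,u)-\Phi(w\circ u)\ge0.$$
Then
$$\psi(w)=\max_{u\text{ permitted}}\{\psi(w\circ u)-\ell(w,u)\}.$$

Along a tight sequence $\psi$ does not increase. By Lemma A2(iii), all tight sequences end in the same cycle of histories. So $\psi$ has a constant value $\psi^*$ on that cycle, and $\psi\ge\psi^*$ everywhere.

Along a sequence of maximizing actions, $\psi$ increases by $\ell$ at each step. The state space is finite, so such a sequence is eventually tight and enters the same cycle. Hence $\psi\le\psi^*$ everywhere.

(ii) A tight shutting is of kind (E). It requires a best suffix $v$ for which $v0$ is eligible, so $v$ has fewer than $h$ zeros. □

### A.3 Postponing Openings

*Proof of Proposition 2.* We construct the new sequence and then verify the two parts of (9).

**Construction.** By Lemma A2, $vu_0u_1\cdots$ is a concatenation of rounds. Each round can be written uniquely as
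$$y\,1^j\,0\,z,\tag{21}$$
where $j\ge0$, the word $y$ ends in $0$ and has $h-3$ zeros, and the word $z$ ends in $1$ and has two zeros. Replace this round by
$$y\,0\,1^j\,z .$$
In round $0$ we have $y=v$ and $j\ge1$. So the initial history is untouched and $\tilde u_0=0$. By Lemma A2(iii), only finitely many rounds change.

The new words are rounds. Each value $e(a,p)=3$ becomes $2$, and the other values are unchanged. This map is nondecreasing, so (20) is preserved. Thus the full openings in rounds $1,2,\dots$ stay full.

For a full opening in round $0$, the $B$-th preceding one, if there is one, lies before the round and has not moved. The opening itself has not moved earlier, so it too stays full. The reduced openings do not move.

Note that $\delta_t=1$ exactly when the part of the current round before $u_t$ is $y1^l$ with $1\le l\le j$. In the new sequence that part is $y01^{l-1}$. We put $\delta_t:=0$ for $t\le0$.

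**The equality in (9).** Over a long enough horizon the two sequences have the same earnings and the same final history. The nonnegative quantities $\ell$ along the new sequence therefore sum to zero, so it is tight. Along a tight sequence, $\Phi(w^t)$ equals $\Phi(w)+gt$ minus the earnings before $t$. These earnings differ by $\delta_t$ between the two sequences, which proves the equality.

**The inequality in (9).** Write $g^+$ and $\operatorname{sc}^+$ for the rate and the score under budget $B+2$. Then $g<g^+<1/4$, and eligibility under this budget means having at most $h-2$ zeros.

Let $v'$ be best for $w^t$ under budget $B+2$. Since $m(w^t)<B+2$, it is a suffix of $w^t$ itself, and (19) gives
$$\operatorname{sc}^+(v')\ge\tfrac54-2g^+>3g^+.\tag{22}$$
In particular, $v'$ is nonempty and begins with $0$.

*Suppose that $\delta_t=1$.* We claim that $\operatorname{sc}^+(v')\le\operatorname{sc}^+(y1^l)$.

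If $v'$ is no longer than $y1^l$, then Lemma A2(ii) gives $\operatorname{sc}(v')\le\operatorname{sc}(y1^l)$. Raising $g$ to $g^+$ favors the longer word, so the claim holds.

If $v'$ is longer, its extra letters include at most one zero. They also include the one that precedes $y$; in round $0$ this letter is a one by hypothesis. They therefore score at most $2g^+-1<0$, and the claim holds again.

The suffix $y01^{l-1}$ of $\tilde w^t$ has $h-2$ zeros and scores $\operatorname{sc}^+(y1^l)+1$. Hence $\Phi_{B+2}(\tilde w^t)\ge\Phi_{B+2}(w^t)+1$.

*Suppose that $\delta_t=0$.* Let $v'$ occupy the epochs $s,\dots,t-1$. If $\delta_s=1$, then $v'$ starts at the zero displayed in (21), for some round. There are two possibilities.

- The word $v'$ is a prefix of $0z$. Then it scores at most $3g^+$, contrary to (22).
- The word $v'$ begins with $0z$. Since $\operatorname{sc}^+(0z)\le4g^+-1<0$, deleting $0z$ raises the score, contrary to the choice of $v'$.

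So $\delta_s=0$. The suffix of $\tilde w^t$ on the same epochs then has the same numbers of zeros and ones as $v'$. It is eligible and has the same score, so $\Phi_{B+2}(\tilde w^t)\ge\Phi_{B+2}(w^t)$. □
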